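# The Optimal Fairness–Regret–Violation Tradeoff in Weighted Alpha-Fair Online Allocation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Ye, and Lui showed that weighted alpha-fair allocations with fairness level of order $T^\epsilon$ attain regret $O(T^{\max\{\epsilon,1-\epsilon\}})$ and violation $O(T^{1-\epsilon/2})$ under stochastic long-term constraints. We determine the optimal tradeoff, without Slater's condition, among policies whose weights change by a bounded factor per slot. For a fixed number $N$ of requesters and every $\epsilon\in(0,1)$, we attain regret $O(T^{\max\{\epsilon,1/2\}})$ together with violation $O(\sqrt{T\ln T})$, and both orders are optimal. For large $N$ and fairness level $\alpha\ge\sqrt T$, a threshold appears. Regret and violation can both be $\tilde O(\alpha)$, but violation below a constant multiple of $\alpha$ forces regret $\Omega(\min\{\alpha\sqrt N,\sqrt{\alpha T}\})$. Up to logarithms, that regret already suffices for violation $\sqrt T$ whenever $N\ge T/\alpha$ or the constraint noise is affine.**

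***Index Terms*—Online learning, weighted alpha-fairness, stochastic constraints, multiplicative weight update (MWU), lower bounds.**

## I. Introduction

This paper asks how much efficiency and constraint satisfaction an online allocator must give up in order to be fair in every slot.

### A. Weighted Alpha-Fair Online Allocation

An operator divides a resource among $N$ requesters in each of $T$ slots. It faces adversarial convex losses and $M$ random minimum guarantee constraints. Given weights $w$ and a fairness level $\alpha$, the weighted alpha-fair allocation [2] gives requester $i$ a share proportional to $w_i^{1/\alpha}$.

Wang, Ye, and Lui [1] observed that MWU has this form and built an allocation framework on it. For fixed $N,M$ and any $\epsilon\in(0,1)$, their main result [1, Theorem 3] gives

$$\text{fairness level }\Theta(T^\epsilon),\qquad \text{regret }O(T^{\max\{\epsilon,1-\epsilon\}}),\qquad \text{violation }O(T^{1-\epsilon/2}).\tag{1}$$

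*Question 1: Can regret and violation both be optimal at every fairness level?*

### B. The Role of the Weights

Every positive allocation $x$ is $(w,\alpha)$-fair for $w_i=x_i^\alpha$. A fairness level therefore restricts a policy only if the weights are restricted too. We impose the restriction that MWU itself satisfies: the weights start equal and change by a bounded factor in each slot. We call such policies *regular*.

*Question 2: What tradeoff is unavoidable for regular policies, and how does it depend on $N$?*

### C. Main Results & Key Contributions

Let $\alpha=\Theta(T^\epsilon)$ be the final fairness level. The notation $\tilde O$ hides powers of $\ln(MNT)$, and violation is quoted per constraint.

- *No Tradeoff for Fixed $N$:* One regular policy has regret $O(T^{\max\{\epsilon,1/2\}})$ and violation $O(\sqrt{T\ln T})$, and both are optimal (Corollary 1). This improves (1) for every $\epsilon$.
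- *Optimal Regret for Every $N$:* A first-order regular policy has the optimal regret $O(\alpha\ln N+\sqrt{T\ln N})$ and violation $\tilde O(\alpha+\sqrt T)$ (Theorem 1). The bounds in [1] are polynomial in $N$.
- *A Threshold in the Violation:* Violation below $\alpha/16$ forces regret $\Omega(\min\{\alpha\sqrt N,\sqrt{\alpha T}\})$, even for one known deterministic constraint (Theorem 4). Theorems 2 and 3 attain the two branches of this minimum up to logarithms, and Corollary 2 gives the resulting region of exponents.
- *Exact Logarithms:* For $\epsilon\ge1/2$ and $N$ a positive power of $T$, the least violation at optimal regret is $\Theta(T^\epsilon\ln^2T)$ (Corollary 3).

Section II reviews earlier work, and Section III relates fairness to speed. Sections IV and V give the policies, Section VI the lower bounds, and Section VII the resulting tradeoffs. Section VIII concludes. The lemmas are proved in the Appendix.

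## II. Literature Review

### A. Fairness in Resource Allocation

Weighted alpha-fairness is due to Mo and Walrand [2]. Si Salem et al. [3] and Sinha et al. [4] optimize an alpha-fair function of cumulative utilities online. In [1] and here, fairness instead constrains each slot. We show that it acts as a multiplicative limit on movement. Additive limits were studied by Badiei et al. [5].

### B. Online Allocation With Long-Term Constraints

The exponents in (1) go back to Mahdavi et al. [6] and Jenatton et al. [7]. For stochastic constraints, regret and violation $O(\sqrt T)$ are attainable under Slater's condition [8] or bounded Lagrange multipliers [9].

Without such conditions, Yu, Lee, and Lee [11] obtain regret $O(\sqrt T)$ and violation $O(\sqrt T\ln T)$, building on the exponential penalties of Sinha and Vaze [10]. Aggarwal [12] reduces the violation to $O(\sqrt{T\ln T})$ in a noisy model that covers a stochastic constraint, and proves this order optimal under Gaussian noise. Both methods use Euclidean projections. These can set a share to zero, so the policies are not regular, and their bounds carry a factor $\sqrt N$ in our setting.

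### C. This Paper

The rate $\sqrt{T\ln T}$ without fairness belongs to [12], whose lower bound we adapt in Lemma 7(b). Our contribution is the dependence on the fairness level and on $N$.

Several tools are borrowed. We use virtual queues as in [8], and our penalty doubling is a discrete form of the penalty in [10]. Lemma 3 uses the Laplace mechanism [13]. The pull toward an earlier average in (10) resembles a device from variance reduction [14]. Section V-B uses optimistic feasible sets (e.g., [15]), the hybrid regularizer of [16], and the chaining of [17].

## III. Understanding the Fairness Level as a Speed Limit

### A. Online Allocation Problem With Constraints

*1) Problem Setting:* Let $N,T\ge2$ and $\mathcal X=\{x\in\mathbb R_+^N:\sum_i x_i=A\}$. In slot $t$ the operator chooses $x_t\in\mathcal X$. It then observes a loss $f_t$ and constraints $g_{t,m}=\tilde g_m(\cdot;\theta_t)$ for $m=1,\dots,M$.

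The $\theta_t$ are identically distributed, and each is independent of the history up to the choice of $x_t$. The loss may depend on that history and on $\theta_t$. Put $\bar g_m=\mathbb E g_{t,m}$.

**Assumption 1:** All $f_t$ and $g_{t,m}$ are convex, with subgradient coordinates bounded by $G$ in absolute value. Moreover, $|g_{t,m}|\le AG$.

The bound on the values is not stated in [1], but some such bound is necessary, as $g_{t,m}\equiv\theta_t$ shows. We say that the noise is *affine* if every $g_{t,m}-\bar g_m$ is affine. This covers deterministic convex constraints and random affine ones.

*2) Offline Benchmark:* The benchmark $u$ minimizes $\sum_t\mathbb E f_t(u)$ subject to $\bar g_m(u)\le0$ for all $m$. We assume only that this problem is feasible. As in [1],

$$Reg_T=\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad Vio_T=\sum_{m=1}^M\mathbb E\Big[\sum_{t=1}^Tg_{t,m}(x_t)\Big]^+.$$

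*3) Problem Formulation:* Fix $\epsilon\in(0,1)$ and $a>0$, and let $\alpha_t=aGt^\epsilon$. The schedule of [1] has $a=\sqrt{(1+M)/(2\ln N)}$.

**Definition 1:** A policy is *regular* if every $x_t$ is $(w_t,\alpha_t)$-fair for weights satisfying $w_1=\mathbf 1$ and $e^{-G}\le w_{t+1,i}/w_{t,i}\le e^{G}$.

The unconstrained algorithm of [1] is regular. Its constrained algorithm allows the larger factor $\exp(G(1+\|\mu_t\|_1))$, where $\mu_t$ is the multiplier vector. Our policies use different weight updates and meet the stricter bound. Our lower bounds concern regular policies unless stated otherwise.

By rescaling we take $A=G=1$, so all bounds should be multiplied by $AG$. The functions are then 1-Lipschitz in $\ell_1$. We write

$$\alpha=aT^\epsilon,\qquad L=\ln(NT),\qquad T_0=1+(aL)^{1/(1-\epsilon)}.$$

For fixed $a$, the quantity $T_0$ is polylogarithmic. In Sections III–VI, hidden constants depend only on $\epsilon$.

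If each $y_t$ is chosen before $\theta_t$ is drawn, orthogonality of martingale differences gives

$$\mathbb E\Big|\sum_{t\le s}(g_{t,m}-\bar g_m)(y_t)\Big|\le\sqrt T\qquad\text{for every fixed }s\le T.\tag{2}$$

### B. Relation Between Fairness and Speed

The *speed* of a positive sequence at slot $t$ is $\max_i|\ln(x_{t+1,i}/x_{t,i})|$. Put $\sigma_t=(1-\epsilon)/\alpha_{t+1}$.

**Lemma 1:** A regular policy has speed at most $4/\alpha_t$. Conversely, a policy that starts at the uniform allocation and has speed at most $\sigma_t$ is regular.

We use two further facts. First, the speed of a mixture is at most the speed of its mixing weights plus the largest speed of its components. Second, consider MWU with step $\eta$ on $P$ actions whose losses in each slot lie in an interval of length $\lambda$. Its speed is at most $\eta\lambda$, and its regret over $n$ slots is at most [18, Theorem 2.2]

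$$\ln P/\eta+\eta\lambda^2n/8.\tag{3}$$

### C. Moving Under the Speed Limit

For a horizon $n$, let $\mathcal X_n=\{x\in\mathcal X:x_i\ge1/(Nn)\ \forall i\}$ and $x^\circ=(1-1/n)x+\mathbf 1/(Nn)$. Then $x^\circ\in\mathcal X_n$ and $\|x-x^\circ\|_1\le2/n$.

**Lemma 2:** For every integer $b\ge1$ there are $0\le p_1\le\dots\le p_b\le1$, with sum $b/2$, such that the following holds for all $z,z'\in\mathcal X_n$. The sequence
$$z,\quad(1-p_1)z+p_1z',\quad\dots,\quad(1-p_b)z+p_bz',\quad z'$$
has speed at most $4\ln(Nn)/b$, and at most half of this in its first and last steps.

We call the $b$ middle points a *transfer* from $z$ to $z'$.

The next lemma joins policies designed for the epochs $I_j=\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$. Put $s_j=\sigma_{2^{j+1}}/2$, and note that $\sum_{2^j\le T}1/s_j=O(\alpha)$.

**Lemma 3:** Suppose that each sequence $(x_t^j)_{t\ge1}$ starts at the uniform allocation, has speed at most $s_j$, and is constant from the last slot of $I_j$ on. There are deterministic probability vectors $\pi_t$ such that $x_t=\sum_j\pi_{t,j}x_t^j$ is regular and:

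(a) $\sum_{t\in I_j}\|x_t-x_t^j\|_1\le2+2/s_j$;

(b) for $t\in I_j$ with $j\ge1$, the indices outside $\{j-1,j,j+1\}$ have total weight at most $\exp(-2^{j-1}s_j)$.

## IV. Fair Online Allocation With Optimal Regret

### A. Policy Design

*1) Phases:* A *phase* is an interval $J$ of slots with a penalty scale $\Lambda\ge1$ and a threshold $H$, both fixed when it starts. It maintains points $y_t$ and a queue that starts at zero:

$$Q_{t+1,m}=[Q_{t,m}+g_{t,m}(y_t)]^+,\qquad v_t=\frac{\nabla f_t(y_t)}\Lambda+\sum_m\frac{Q_{t,m}}{MH}\nabla g_{t,m}(y_t).\tag{4}$$

Write $\|Q\|^2=\frac1M\sum_mQ_m^2$. The phase *overflows*, and ends, as soon as $\|Q_{t+1}\|\ge H$. Hence $\|v_t\|_\infty\le2$ however large $\Lambda$ is.

**Lemma 4:** Let $\xi_t=\frac\Lambda{MH}\sum_mQ_{t,m}g_{t,m}(u)$. Then $\mathbb E\xi_t\le0$, and every phase, or initial part of one, satisfies

$$\sum_{t\in J}\big(f_t(y_t)-f_t(u)-\xi_t\big)\le\Lambda\Big(\sum_{t\in J}\langle v_t,y_t-u\rangle+\frac{|J|}{2H}-\frac H2\mathbb 1\{\text{overflow}\}\Big),\tag{5}$$

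$$\sum_m\Big[\sum_{t\in J}g_{t,m}(y_t)\Big]^+\le M(H+1).\tag{6}$$

An overflow thus earns negative regret, which will pay for doubling $\Lambda$.

*2) Penalty Scale:* Given a horizon $n$ and a speed limit $\sigma$, put

$$K=\lceil\log_2 2n\rceil,\qquad\tau=\lceil n/K\rceil,\qquad b=\lceil4\ln(Nn)/\sigma\rceil,$$
$$W(l)=4\ln N/\sigma+4\sqrt{l\ln N},\qquad W=W(\tau)+2b.$$

The routine Run$(\Lambda,H,l)$ executes a phase until it overflows or has lasted $l$ slots. The points $y_t$ follow MWU on the vectors $v_t$, starting from the uniform allocation, with step $\min\{\sigma/4,\sqrt{\ln N/l}\}$. The routine plays $y_t^\circ$. After the phase it returns to the uniform allocation by a $b$-slot transfer. Its speed is at most $\sigma$.

> **Algorithm 1** (horizon $n$, speed $\sigma$)
> 1. Execute Run$(1,\,2(K+1)W,\,n)$, and set $\Lambda=1$.
> 2. Repeat until the horizon: execute Run$(\Lambda,6W,\tau)$. Double $\Lambda$ if the phase overflowed. Otherwise replace it by $\max\{1,\Lambda/2\}$.

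*3) Unknown Horizon:* The policy $\mathcal U_1$ applies Lemma 3. Component $j$ is uniform before $I_j$, and runs Algorithm 1 on $I_j$ with $n=2^j$ and $\sigma=s_j$.

### B. Performance Analysis

Stop Algorithm 1 after any fixed number of slots, at most $n$. During transfers, let $y_t$ be the played point and let $\xi_t=0$. The *cost* of a run is the sum of $f_t(y_t)-f_t(u)-\xi_t$ over its slots.

*Step 1: One run.* Every run has $H\ge\sqrt l$. By (3) with $\lambda=4$ and by (5), its phase costs at most $\Lambda(W(l)-\frac H2\mathbb 1\{\text{overflow}\})$. Its transfer costs at most $2b$.

*Step 2: All runs.* A run in Line 2 costs at most $-2\Lambda W$ if it overflows, and at most $\Lambda W$ otherwise. Add to this the change in $2W\Lambda$ at the end of the run. The result is at most $0$ after an overflow and at most $W$ otherwise.

At most $K$ runs in Line 2 fail to overflow, including a final truncated one, because fewer than $K\tau$ slots are available. So Line 2 costs at most $KW-2W(\Lambda^*-1)$, where $\Lambda^*$ is the scale after the last update.

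If Line 1 overflows, it costs at most $W(n)-KW$. Otherwise it occupies all slots, it costs at most $W(n)$, and $\Lambda^*=1$. In both cases,

$$\mathbb E\sum_t\big(f_t(y_t)-f_t(u)\big)\le W(n)-2W(\mathbb E\Lambda^*-1).\tag{7}$$

Playing $y_t^\circ$ adds at most 2, so the regret is at most $W(n)+2$.

*Step 3: Violation.* The left side of (7) is at least $-2n$. Since $W(n)\le KW$, $W\ge2$ and $K\le n$, we get $\mathbb E\Lambda^*\le2n$. Jensen's inequality gives $\mathbb E\log_2\Lambda^*\le K$.

Line 2 has at most $\log_2\Lambda^*+K$ overflows, and hence at most $3K$ runs in expectation. A transfer adds at most $Mb$ to the violation. By (6), the total violation is

$$O(MKW)=O\big(M(K\ln(Nn)/\sigma+\sqrt{Kn\ln N})\big).$$

Summing over the epochs and applying Lemma 3(a) proves the following.

**Theorem 1:** The policy $\mathcal U_1$ is regular, and for every $T$,

$$Reg_T=O\big(\alpha\ln N+\sqrt{T\ln N}\big),\qquad Vio_T=O\big(M(\alpha L\ln T+\sqrt{T\ln N\ln T})\big).\tag{8}$$

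*Remark 1:* The policy does not need $T$. Slot $t$ uses one value and one subgradient of each function, and $O(MN+N\ln t)$ operations.

## V. Fair Online Allocation With Small Violation

For $\epsilon>1/2$, the violation in (8) is of order at least $\alpha$. We now reduce it to about $\sqrt T$.

### A. Many Requesters

The policy $\mathcal U_2$ knows $T$. It runs a fast virtual learner and plays a delayed average of that learner's points.

*1) Played Allocations:* Let $B_1=\lceil(12aL/(1-\epsilon))^{1/(1-\epsilon)}\rceil=O(T_0)$. Then $t\sigma_{2t}\ge4L$ for all $t\ge B_1$. Let $B$ be the least number $2^kB_1$, $k\ge0$, that is at least $4L/\sigma_T$. Divide time into blocks of lengths

$$B_1,\qquad B_{j+1}=\min\{2B_j,B\}.\tag{9}$$

Let $z_j$ be the mean of the virtual points $y_t$ in block $j$, and let $z_{-1}=z_0$ be uniform. In block $j$ the policy plays the transfer from $z_{j-2}$ to $z_{j-1}$, using Lemma 2 with $n=T$.

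The speed within block $j$ and on leaving it is at most $4L/B_j$. This is at most $\sigma_t$, because either $B_j=B$ or the block ends before slot $2B_j$. So $\mathcal U_2$ is regular.

*2) Virtual Learner:* Put $\eta=\sqrt{L/T}$, $W=50\sqrt{TL}$ and $\rho_j=1/(4B_j)$. Run consecutive phases (4) with $H=6W$. The scale starts at $\Lambda=\sqrt B$ and doubles at each overflow. Let $y_1$ be uniform, and for $t$ in block $j$ set

$$y_{t+1}=\arg\min_{y\in\mathcal X_T}\big\{\eta\langle v_t,y\rangle+(1-\rho_j)\mathrm{KL}(y\|y_t)+\rho_j\mathrm{KL}(y\|z_{j-1})\big\}.\tag{10}$$

The last term keeps the virtual point close to what is played. Write $e_t=\|y_t-z_{j-1}\|_1$.

**Lemma 5:** Every interval $J\subseteq\{1,\dots,T\}$ satisfies
$$\sum_{t\in J}\Big(\langle v_t,y_t-u\rangle+\frac{e_t^2}{16\eta B}\Big)\le6\sqrt{TL}+4.$$

*3) Performance Analysis:* If $T<B_1$, then $T=O(\min\{T_0,\alpha L\})$ and Theorem 2 below is trivial. Otherwise $B=O(1+\alpha L)$.

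*Step 1: Tracking.* For $t$ in block $j$, we have $\|x_t-y_t\|_1\le e_t+\|z_{j-1}-z_{j-2}\|_1$. The last term vanishes for $j=1$. For $j>1$ it is at most the mean of $e_s$ over block $j-1$. Since $B_j\le2B_{j-1}$, we get $\sum_t\|x_t-y_t\|_1\le3\sum_te_t$.

*Step 2: Regret.* Since $\Lambda^2\ge B$, the AM–GM inequality gives $3e_t\le\Lambda\big(e_t^2/(16\eta B)+36\eta\big)$. By (5) and Lemma 5, each phase satisfies

$$\sum_{t\in J}\big(f_t(y_t)-f_t(u)-\xi_t+3e_t\big)\le\Lambda W(1-3\cdot\mathbb 1\{\text{overflow}\}).$$

If there are $k$ overflows, these bounds sum to at most $W\sqrt B(2-2^k)$. With Step 1,

$$-2T\le Reg_T\le W\sqrt B\,(2-\mathbb E2^k).$$

Hence $Reg_T\le W\sqrt B$ and $\mathbb Ek=O(\ln T)$.

*Step 3: Violation.* Let $S_{j,m}$ be the sum of $\bar g_m(y_t)$ over the first $j$ blocks. If block $j$ ends by slot $T$, then (2), (6) and Step 2 give

$$\sum_m\mathbb E[S_{j,m}]^+=O(M\sqrt{TL}\ln T).\tag{11}$$

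Let slot $T$ lie in block $h$. For $j\ge1$, write the total coefficient of $z_j$ in $x_1,\dots,x_T$ as $\gamma_jB_j$. The $\gamma_j$ are deterministic and at most 3, and $\gamma_h=0$. They are also nonincreasing:

- For $j\le h-3$, $\gamma_j=(B_{j+1}+B_{j+2})/(2B_j)$. This expression is nonincreasing by (9), and it bounds $\gamma_j$ from above for every $j$.
- We have $\gamma_{h-1}\le\gamma_{h-2}$. Indeed, an initial part of a transfer weights its source at least as much as its target, and $B_{h-1}\ge B_{h-2}$.

The points $z_{-1},z_0$ have total coefficient at most $3B_1$. Convexity and summation by parts now give

$$\sum_{t\le T}\bar g_m(x_t)\le3B_1+\sum_{j=1}^{h-1}(\gamma_j-\gamma_{j+1})S_{j,m}.$$

Combining this with (11) and (2) proves the following.

**Theorem 2:** The policy $\mathcal U_2$ is regular, and

$$Reg_T=O\big(\sqrt{TL}+L\sqrt{\alpha T}\big),\qquad Vio_T=O\big(M(\sqrt{TL}\ln T+T_0)\big).$$

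### B. Few Requesters

The policy $\mathcal U_3$ estimates the feasible set and learns slowly inside it. It does not need $T$.

**Lemma 6:** Let $\mathcal K\subseteq\mathcal X_n$ be nonempty, compact and convex, and let $\sigma>0$. There are two learners that play in $\mathcal K$ with speed at most $\sigma$. Over at most $n$ slots, their regrets against every point of $\mathcal K$ are, respectively,

$$\text{(i) }\ O\big(\sqrt{n\ln N}+\sigma^{-1}\sqrt{N\ln N\ln(Nn)}\big),\qquad\text{(ii) }\ O\big(\sqrt{nN}+N/\sigma\big).$$

*1) Estimated Sets:* Let $n=2^j$. Call $j$ *long* if $j\ge3$ and $ns_j\ge16\ln(Nn)$. For long $j$, let $\hat g_m$ be the mean of the $n/8$ functions $g_{t,m}$ with $t\in I_{j-3}$.

If the noise is known to be affine, let $S$ be the vertex set of $\mathcal X$ and put $\kappa=1$. Otherwise let $S$ be a $1/n$-net of $\mathcal X$ in $\ell_1$ with $|S|\le(3n)^N$, and put $\kappa=N$. Define

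$$r_j=4\sqrt{\ln(2Mn|S|)/n}+2/n,\qquad\mathcal K_j=\{x\in\mathcal X_n:\hat g_m(x)\le r_j+2/n\ \ \forall m\}.$$

If this set is empty, use $\mathcal X_n$ instead.

*2) Components:* The policy applies Lemma 3. Components that are not long stay uniform. A long component $j$ uses a learner from Lemma 6 on $\mathcal K_j$ with $\sigma=s_j$. It stays uniform through $I_{j-3}$ and transfers to the learner's first point during $I_{j-2}$. It waits there during $I_{j-1}$ and runs the learner during $I_j$. The transfer has speed at most $16\ln(Nn)/n\le s_j$, so $\mathcal U_3$ is regular.

*3) Performance Analysis:* An index $j$ with $2^j\le2T$ that is not long has $2^j=O(T_0)$. So, apart from $O(T_0)$ initial slots, every $t\le T$ lies in an epoch $I_j$ for which $j-1,j,j+1$ are long.

*Step 1: Estimation.* Apply Hoeffding's inequality and a union bound over $S$ and $m$. With probability at least $1-1/n$, we have $|\hat g_m-\bar g_m|\le r_j$ on all of $\mathcal X$ for every $m$. On this event $u^\circ\in\mathcal K_j$, and $\bar g_m\le2r_j+2/n$ on $\mathcal K_j$.

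*Step 2: Regret.* The expected regret of component $j$ on $I_j$ is therefore at most the bound of Lemma 6 plus 4. By Lemma 3(a), mixing adds $O(\alpha+\ln T)$ in total.

*Step 3: Violation.* During $I_j$, components $j-1,j,j+1$ lie in their estimated sets. By Lemma 3(b), the others have weight at most $1/n$. Convexity gives $\mathbb E[\bar g_m(x_t)]^+=O(\sqrt{\kappa\ln(MNT)/t})$. Summing over $t$ and applying (2) proves the following.

**Theorem 3:** The policy $\mathcal U_3$ is regular, and for every $T$,

$$Vio_T=O\big(M(\sqrt{\kappa T\ln(MNT)}+T_0)\big).$$

Its regret is $O(\sqrt{T\ln N}+\alpha\sqrt{NL\ln N}+T_0)$ with learner (i), and $O(\sqrt{NT}+\alpha N+T_0)$ with learner (ii).

*Remark 2:* Learner (i) solves one convex program per slot. Learner (ii) avoids every factor $\ln T$, but its running time is exponential in $N$.

## VI. Limits of Fair Online Allocation

Throughout this section, a policy has $Reg_T\le R$ and $Vio_T\le MV$ on every instance with affine noise. It may be randomized and may know $T$.

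### A. Separate Limits

**Lemma 7:** (a) Every regular policy has $R=\Omega(\min\{T,\alpha\ln N+\sqrt{T\ln N}\})$.

(b) Every policy has $V=\Omega(\sqrt T)$. If $1\le R\le T/4$, then also $V\ge\frac16\sqrt{T\ln(T/(4R))}$.

### B. A Joint Limit

In the following instance, a reward can be collected feasibly only if a matching *permit* requester is also served. There are many permits, so the one that is needed has a tiny share when its reward appears. A regular policy must then either wait or violate the constraint.

Fix an integer $b\ge1$ and put

$$D=\min\Big\{\frac T{3b},\ \frac{Ne^{-8b/\alpha}}{128}\Big\}.\tag{12}$$

Suppose $D\ge1$, and let $k_1$ be the largest integer with $4^{k_1}\le D$. Let $q$ be the power of two in $[16e^{8b/\alpha},32e^{8b/\alpha})$, and put $P_k=4^kq$.

*1) Constraint:* For each $k=0,\dots,k_1$, reserve three groups of $P_k$ requesters, all disjoint. Denote their shares by $s^k$ (the permits), $r^{k+}$ and $r^{k-}$. This uses fewer than $4q4^{k_1}<N$ requesters, so one is spare.

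Let $\mathsf H_k$ be a Hadamard matrix of order $P_k$, and put $h^k(x)=\mathsf H_k(r^{k+}-r^{k-})$. Every constraint in every slot equals

$$g(x)=\max_{k,j}\big[2^{-k}h_j^k(x)-s_j^k\big]^+.\tag{13}$$

This function satisfies Assumption 1 and may be disclosed in advance.

*2) Losses:* Stages $0,\dots,k_1$ run consecutively from slot $\lfloor T/2\rfloor+1$. Stage $k$ consists of $4^k$ periods of $b$ slots. The stages fit, since their total length is below $4bD/3<T/2$.

Each period of stage $k$ has an index $j$, drawn uniformly without replacement from $\{1,\dots,P_k\}$. Its loss is $-h_j^k(x)$. *Instance $k$* uses stages $0,\dots,k$ and has zero loss in all other slots. The indices are drawn in advance, so the guarantees $R$ and $V$ also hold on average over them.

Let $V_l$ be the expected sum of $g(x_t)$ over stage $l$. It is the same in all instances $k\ge l$. Since $g\ge0$, we have $\sum_lV_l\le V$.

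*Step 1: The policy's reward.* At the first slot of a period in stage $k$, the index $j$ is uniform over at least $P_k/2$ values given the past. So $\mathbb Es_j^k\le2/P_k$ in that slot. By Lemma 1, the speed is at most $8/\alpha$ during all stages. Throughout the period, therefore,

$$\mathbb Es_j^k\le2e^{8b/\alpha}/P_k\le4^{-k}/8.$$

By (13), $h_j^k\le2^k(s_j^k+g)$. The policy's expected reward in stage $k$ is thus at most $2^k(b/8+V_k)$.

*Step 2: The benchmark's reward.* Set $s_j^k=4^{-k}/2$ for the $4^k$ indices drawn in stage $k$, and $s_j^k=0$ otherwise. Let $r^{k\pm}$ be the positive and negative parts of $r=2^k\mathsf H_k^\top s^k/P_k$. Then $\|s^k\|_1=1/2$, and

$$\|r\|_1\le\sqrt{P_k}\,\|r\|_2=2^k\|s^k\|_2=1/2.$$

Give the remaining resource to the spare requester. This allocation has $h^k=2^ks^k$, so it is feasible. It earns $2^kb/2$ in stage $k$ and zero in the other stages.

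*Step 3: Summing over scales.* In instance $k$, Steps 1 and 2 give

$$R\ge\frac{2^kb}2-\sum_{l\le k}2^l\Big(\frac b8+V_l\Big)\ge\frac{2^kb}4-\sum_{l\le k}2^lV_l.$$

Hence $\sum_{l\le k}2^{l-k}V_l\ge b/8$ for every integer $k$ with $\max\{1,8R/b\}\le2^k\le\sqrt D$. Summed over these $k$, the left sides total at most $2V$. Counting these $k$ proves (14) below, which is trivial when $D<1$.

**Theorem 4:** For every regular policy and every integer $b\ge1$, with $D$ as in (12),

$$V\ge\frac b{16}\left\lfloor\log_2\frac{b\sqrt D}{\max\{b,8R\}}\right\rfloor.\tag{14}$$

In particular, if $1\le\alpha\le T$ and $V<\alpha/16$, then $R=\Omega(\min\{\alpha\sqrt N,\sqrt{\alpha T}\})$.

For the last claim, take $b=\lceil\alpha\rceil$. Then (14) forces $b\sqrt D<2\max\{b,8R\}$, and $b=O(R)$ by Lemma 7(a).

## VII. Case Study

We now fix $a$, $M$ and $\epsilon$, and let $T$ grow.

### A. A Fixed Population

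This is the regime of (1). Theorem 3 with learner (ii), together with Lemma 7, answers Question 1.

**Corollary 1:** For fixed $N$, a regular policy that does not know $T$ attains

$$Reg_T=O(T^{\max\{\epsilon,1/2\}}),\qquad Vio_T=O(\sqrt{T\ln T}).$$

No regular policy has worst-case regret of smaller order. No policy with worst-case regret $T^{1-\Omega(1)}$ has worst-case violation of smaller order.

### B. A Growing Population

Let $N=\lceil2T^\nu\rceil$ with $\nu\ge0$. Call $(r,v)$ *attainable* if regular policies achieve worst-case regret at most $T^{r+o(1)}$ and worst-case violation at most $T^{v+o(1)}$. The next two results answer Question 2.

**Corollary 2:** Under affine noise, $(r,v)$ is attainable if and only if $r\ge\max\{\epsilon,1/2\}$, $v\ge1/2$, and

$$v\ge\epsilon\qquad\text{or}\qquad r\ge\epsilon+\tfrac12\min\{\nu,1-\epsilon\}.$$

Under general noise, the same holds whenever $\epsilon\le1/2$, $\nu=0$, or $\nu\ge1-\epsilon$.

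*Proof:* Necessity follows from Lemma 7 and Theorem 4. For sufficiency, use Theorem 1 if $v\ge\epsilon$. Otherwise use Theorem 2 if $\nu\ge1-\epsilon$, and Theorem 3 with learner (i) if $\nu<1-\epsilon$. ∎

*Remark 3:* For $\epsilon>1/2$ and $\nu>0$, the region has exactly two corners. For example, with $\epsilon=3/4$ and $\nu\ge1/4$ they are $(3/4,3/4)$ and $(7/8,1/2)$. No point strictly between them is attainable.

**Corollary 3:** Let $\epsilon\ge1/2$ and $0<\gamma<\frac12\min\{\nu,1-\epsilon\}$. For every regret budget between the bound in (8) and $T^{\epsilon+\gamma}$, the least worst-case violation of a regular policy is $\Theta(T^\epsilon\ln^2T)$.

*Proof:* Theorem 1 gives the upper bound. For the lower bound, take $b=\lceil(\nu-2\gamma)\alpha\ln T/16\rceil$ in (14). Then $D\ge T^{2\gamma+\Omega(1)}$, so the logarithm in (14) is $\Omega(\ln T)$. ∎

## VIII. Conclusion and Future Work

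When the weights are regular, a fairness level is a speed limit. For a fixed population, this limit affects only the regret. For a large population, it creates a threshold: violation below the fairness level requires polynomially more regret.

One range of exponents remains open. For non-affine noise with $\epsilon>1/2$ and $0<\nu<1-\epsilon$, we do not know whether regret $\tilde O(\alpha\sqrt N)$ is compatible with violation $\tilde O(\sqrt T)$. An efficient replacement for learner (ii) would also be useful.

## Appendix

### A. Proof of Lemma 1

For a regular policy, $|\ln w_{t,i}|\le t$. Also $1/\alpha_t-1/\alpha_{t+1}\le\epsilon/(t\alpha_t)$. So $(\ln w_{t,i})/\alpha_t$ changes by at most $2/\alpha_t$ in one slot, and normalization at most doubles this.

Conversely, put $w_{t,i}=(Nx_{t,i})^{\alpha_t}$. Then $w_1=\mathbf 1$, and $x_t$ is $(w_t,\alpha_t)$-fair. We have $|\ln(Nx_{t,i})|\le\sum_{s<t}\sigma_s\le t^{1-\epsilon}/a$. Hence

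$$|\ln(w_{t+1,i}/w_{t,i})|\le\alpha_{t+1}\sigma_t+(\alpha_{t+1}-\alpha_t)t^{1-\epsilon}/a\le(1-\epsilon)+\epsilon=1.\qquad∎$$

### B. Proof of Lemma 2

Let $\delta=1/(Nn)\le1/2$. Define $p(s)=\delta\big((1+\frac1{2\delta})^{2s}-1\big)$ on $[0,1/2]$, and extend it by $p(1-s)=1-p(s)$. Then

$$0\le p'\le2\ln(1/\delta)\,(\min\{p,1-p\}+\delta).$$

For $x=(1-p)z+pz'$, both $\min\{p,1-p\}|z_i'-z_i|$ and $\delta|z_i'-z_i|$ are at most $x_i$. So $|d\ln x_i/ds|\le4\ln(1/\delta)$. Take $p_l=p((l-1/2)/b)$. These sum to $b/2$ by symmetry. ∎

### C. Proof of Lemma 3

Let $\phi(t)=\frac12\sum_{s<t}\sigma_s$, which tends to infinity, and let $Z$ have density $e^{-|z|}/2$. Put

$$\pi_{t,j}=\Pr\{\phi(2^j)\le\phi(t)+Z<\phi(2^{j+1})\},$$

omitting the left inequality when $j=0$. Shifting the density by $\sigma_t/2$ changes it by a factor of at most $e^{\sigma_t/2}$. So $\pi_t$ has speed at most $\sigma_t/2$. Every component does too, and Lemma 1 gives regularity.

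For $t\in I_j$,
$$1-\pi_{t,j}\le\tfrac12e^{-s_j(t-2^j)}+\tfrac12e^{-s_j(2^{j+1}-t)}.$$
These terms sum to at most $1+1/s_j$, which gives (a). Part (b) holds because $\phi$ increases by at least $2^{j-1}s_j$ across each of $I_{j-1}$ and $I_{j+1}$. ∎

### D. Proof of Lemma 4

The coefficients in $\xi_t$ are nonnegative, bounded for each $t$, and fixed before $\theta_t$ is drawn. So $\mathbb E\xi_t\le0$. Convexity gives

$$\frac{f_t(y_t)-f_t(u)-\xi_t}\Lambda\le\langle v_t,y_t-u\rangle-\frac1{MH}\sum_mQ_{t,m}g_{t,m}(y_t).$$

The queue update gives $\frac2M\sum_mQ_{t,m}g_{t,m}(y_t)\ge\|Q_{t+1}\|^2-\|Q_t\|^2-1$. Summing proves (5).

The final queue dominates $\sum_{t\in J}g_{t,m}(y_t)$ in each coordinate and has norm at most $H+1$. Since $\sum_mQ_m\le M\|Q\|$, (6) follows. ∎

### E. Proof of Lemma 5

Let $D_t=\mathrm{KL}(u^\circ\|y_t)\in[0,L]$. Let $\bar D_j$ be its mean over block $j$, with $\bar D_0=D_1$. By convexity, $\mathrm{KL}(u^\circ\|z_{j-1})\le\bar D_{j-1}$.

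The objective $F$ in (10) is negative entropy plus a linear function. Optimality therefore gives $F(y_{t+1})+D_{t+1}\le F(u^\circ)$.

Put $d=\|y_{t+1}-y_t\|_1$, so that $\|y_{t+1}-z_{j-1}\|_1^2\ge e_t^2/2-d^2$. By Pinsker's inequality and $\rho_j\le1/4$, the two divergence terms of $F(y_{t+1})$ total at least $d^2/4+\rho_je_t^2/4$. Also $\eta\langle v_t,y_t-y_{t+1}\rangle\le2\eta d\le d^2/4+4\eta^2$. Therefore

$$\eta\langle v_t,y_t-u^\circ\rangle+\frac{e_t^2}{16B}\le D_t-D_{t+1}+\rho_j(\bar D_{j-1}-D_t)+4\eta^2.$$

Sum over $J$. The terms $D_t-D_{t+1}$ total at most $L$. A complete block contributes $(\bar D_{j-1}-\bar D_j)/4$ to the next term, so complete blocks total at most $L/4$. There are at most two incomplete blocks, each contributing at most $L/4$.

Divide by $\eta$. Replacing $u^\circ$ by $u$ adds at most 4. ∎

### F. Proof of Lemma 6

By convexity, it suffices to treat linear losses $\ell_t$ with $\|\ell_t\|_\infty\le1$.

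*(i)* Play the minimizer over $\mathcal K$ of $\sum_{s<t}\langle\ell_s,x\rangle+\psi(x)$, where

$$\psi(x)=\frac1\eta\sum_ix_i\ln x_i-\frac\eta{\sigma^2}\sum_i\ln x_i.$$

Let $x,x'$ be consecutive points, and put $d=\|x-x'\|_1$. Adding their optimality conditions and using Pinsker's inequality gives

$$\frac{d^2}\eta+\frac\eta{\sigma^2}\sum_i\frac{(x_i-x_i')^2}{x_ix_i'}\le\langle\nabla\psi(x')-\nabla\psi(x),x'-x\rangle\le d.$$

Thus $d\le\eta$. Since $d-d^2/\eta\le\eta/4$, we also get $|\ln(x_i'/x_i)|\le|x_i-x_i'|/\sqrt{x_ix_i'}\le\sigma/2$.

The regret of this rule is at most the range of $\psi$ plus $\sum_t\langle\ell_t,x_t-x_{t+1}\rangle$ [19, Ch. 5]. That is at most $\ln N/\eta+\eta(N\ln(Nn)/\sigma^2+n)$. Optimizing $\eta$ gives (i).

*(ii)* For $0\le k\le\lceil\log_2n\rceil$, choose nested sets $S_k\subseteq\mathcal K$, each maximal with pairwise $\ell_1$ distances greater than $2^{1-k}$. Then $S_0$ is a single point. Form a tree by attaching each point of $S_{k+1}$ to a nearest point of $S_k$.

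A volume comparison shows that each node has at most $5^N$ children. All descendants of a level-$k$ node lie within $2^{2-k}$ of it.

Each leaf outputs its own point. Each internal node at level $k$ outputs the MWU mixture of its children's outputs, with step $\eta2^{k/2}/8$. The learner plays the output of the root.

The losses of the children of a level-$k$ node lie in an interval of length $2^{3-k}$. So the speed is at most $\sum_k\eta2^{-k/2}\le4\eta$. Every point of $\mathcal K$ is within $2/n$ of a leaf. Summing (3) along the path to that leaf bounds the regret by

$$2+\sum_k\Big(\frac{8N\ln5}{\eta}2^{-k/2}+\eta n2^{-3k/2}\Big).$$

Taking $\eta=\min\{\sigma/4,\sqrt{N/n}\}$ gives (ii). ∎

### G. Proof of Lemma 7

*(a)* Let the constraints be zero. From slot $\lfloor T/2\rfloor+1$, use the loss $-x_i$ for $b=\min\{\lceil\alpha\ln N/16\rceil,\lceil T/2\rceil\}$ slots, where $i$ is uniformly random. All other losses are zero. By Lemma 1, $\mathbb Ex_{t,i}\le e^{8(b-1)/\alpha}/N\le N^{-1/2}$ in these slots. So $R\ge b/4$.

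The other term is classical. Let $k=\min\{T,\lfloor\log_2N\rfloor\}$, and label $2^k$ requesters by $\omega\in\{\pm1\}^k$. Form $k$ groups of $\lfloor T/k\rfloor$ slots. In slot $t$ of group $l$, give requester $\omega$ the loss coefficient $\omega_l\zeta_t$, where the $\zeta_t$ are independent random signs. All other coefficients are zero. The policy has expected loss zero, while the best requester has expected loss $-\Omega(\sqrt{kT})$.

*(b)* We adapt the argument of [12] to bounded noise. Take $f_t(x)=-x_1$ and $g_{t,m}(x)=(\rho x_1-\theta_t)/2$ with $\theta_t\in\{\pm1\}$. With $\rho=0$ and unbiased signs, $V=\Omega(\sqrt T)$.

Now let $\rho^2=\ln(T/(4R))/(2T)\le1/2$, and put $Y=\frac1T\sum_t(1-x_{t,1})\in[0,1]$. Let $\mathbb E_\rho$ and $\mathbb E_0$ refer to signs of mean $\rho$ and $0$.

With mean $\rho$, every allocation is feasible, so $\mathbb E_\rho Y\le R/T$. The likelihood ratio of the unbiased law to this law has second moment $(1-\rho^2)^{-T}\le e^{2\rho^2T}$. The Cauchy–Schwarz inequality gives $\mathbb E_0Y\le\sqrt{e^{2\rho^2T}R/T}=1/2$. Hence $V\ge\rho T/4$. ∎
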